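# Integrated indirect reciprocity can segregate reciprocators from free riders

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrated reciprocator helps anyone after being helped, and otherwise helps only those with a good image. Sasaki, Uchida, Okada and Yamamoto showed that such players can coexist stably with free riders in a well-mixed population when the benefit $b$ of help exceeds twice its cost $c$. We ask whether the two types go on living in the same places when meetings follow a network and imitation is local. Without errors, uniform coexistence is linearly unstable exactly when the network has an eigenvalue strictly between $0$ and $c/b$. On a two-dimensional torus with exponentially decaying meeting rates, and for any error rate below one half, every rest point with a mixed region of positive area is unstable. Among equal groups with weak homophily and no errors, every orbit with distinct interior initial frequencies converges to a state with at most one mixed group. A longer memory of favours can remove the instability. Without errors, the least memory that does so on all networks without negative eigenvalues is $\lceil 1.557\ldots(b/c-1)\rceil$ rounds, or one round more.

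## Introduction

Help between strangers can travel in two directions. In downstream reciprocity, a helper gains a reputation and is rewarded by a third party. In upstream reciprocity, a beneficiary passes the favour on (1). Sasaki et al. (2) combined the two in one strategy. In their Model II, only donors who have just been helped are assessed. Without errors, and for $b>2c$, the population converges to a mixture P of reciprocators and free riders, with reciprocator frequency

$$z_0=\frac{b-2c}{b-c}.$$

They interpret P as a basis for diversity and inclusion. The coexistence also holds in multiplayer games (3).

A well-mixed model cannot tell whether two coexisting types live together, and integrated reciprocity gives a particular reason for doubt. A reciprocator among my partners makes my good image valuable. A reciprocator among my partners' partners makes my partners grateful, so that they help me whatever my image. Reciprocators thus promote reciprocity one step away and undermine it two steps away. Such short-range activation and long-range inhibition is the classical source of spatial patterns (4,5).

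Earlier work on upstream reciprocity in structured populations asks whether assortment lets it survive (6,7). The closest study simulates separate upstream and downstream strategies on regular graphs (8). For matrix games with nonlocal meetings, patterns are known in coordination games, whose mixed state is already unstable (9). They are also known in hawk–dove games, where the meeting kernel must have a negative Fourier coefficient (10). Other routes to spatial patterns of cooperation use unequal or conditional movement (11–13).

Here we show that integrated reciprocity can generate segregation without any of these ingredients. We first determine when P loses stability and prove segregation results for continuous space and for groups. We then find, to within one round, how much memory is needed to keep the types mixed.

## Results

**The setup.** We use the giving game and Model II of (2). In each round, a player is a donor once and a recipient once. A free rider (Y) never intends to help. An integrated reciprocator (Z) intends to help if they were helped in the previous round or if the recipient is good. Intended actions are reversed with probability $\epsilon\in[0,1/2)$.

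Images are public and initially good. A donor who was helped in the previous round becomes good by helping and bad by refusing. Other donors keep their images. Unconditional cooperators receive the same help as Z and pay at least as much, so we consider only Y and Z. We assume $b>2c$ throughout.

An infinite population lives at each site $x$ of a space $\Omega$, which is a weighted finite set or a torus. We write $\langle f\rangle$ for the population average of $f$. Partners are drawn afresh from a bounded, symmetric, nonnegative kernel whose average in each variable is one. We write $Mf(x)$ for the mean of $f$ over the partners of site $x$, and call $M$ the *network*. It is a compact self-adjoint operator with eigenvalues in $[-1,1]$. We call it *assortative* if no eigenvalue is negative. Well-mixed meetings give only the eigenvalues $1$ and $0$.

Let $z(x)$ be the local frequency of Z, and let $u=Mz$. As in (2), images equilibrate faster than strategies change. Players imitate others at their own site, so

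$$\dot z=z(1-z)F,\tag{1}$$

where $F$ is the payoff of Z minus that of Y. Without errors,

$$F=b\,M\big(z(1-u)\big)-c\,u(2-u).\tag{2}$$

The first term is the reward from reciprocators who were not just helped. The second is the cost of giving. We call a rest point *unstable* if its linearization has an eigenvalue with positive real part. All proofs are in Materials and Methods.

**Well-mixed coexistence lies on the edge of instability.** The uniform state $z\equiv z_0$ is a rest point of the error-free dynamics on every network.

**Theorem 1.** *Without errors, a perturbation of $z\equiv z_0$ along an eigenfunction of $M$ with eigenvalue $\lambda$ grows at rate*

$$\sigma(\lambda)=z_0^2(1-z_0)\,\lambda\,(c-b\lambda).\tag{3}$$

*Hence P is unstable if and only if $M$ has an eigenvalue in $(0,c/b)$. With errors, at every uniform interior rest point, all modes with sufficiently small $\lambda>0$ grow.*

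The term linear in $\lambda$ is the one-step effect, and the quadratic term is the two-step effect. For example, take $b=5$ and $c=1$, as in (2), with two equal villages. Uniform coexistence is unstable exactly when the share of meetings within one's own village lies strictly between 50% and 60%.

**Mixed regions are unstable in continuous space.** Theorem 1 leaves open that the population settles into a gentle pattern, with both types present everywhere. We next exclude this.

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, and let $M$ be convolution with a periodized Matérn kernel. Its eigenvalues are

$$\lambda_\omega=(1+\ell^2|\omega|^2)^{-p/2},\qquad \omega\in\mathbb Z^d,\quad \ell>0,\quad d<p<2d.\tag{4}$$

The kernel is continuous and strictly positive. For $d\ge2$, the choice $p=d+1$ gives meeting rates proportional to $e^{-\text{distance}/\ell}$, wrapped around the torus. Here we also allow mutation, which adds $\nu(1-2z)$ to Eq. (1).

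**Theorem 2.** *Fix a network of the form (4) and any $\epsilon\in[0,1/2)$. For every $\delta>0$ there is $\sigma_\delta>0$ with the following property. If $0\le\nu\le\sigma_\delta$, then every rest point with $\langle z(1-z)\rangle\ge\delta$ has an eigenvalue with real part at least $\sigma_\delta$.*

Without mutation, therefore, a rest point can be stable only if $z\in\{0,1\}$ almost everywhere. With mutation, the mixing $\langle z(1-z)\rangle$ at stable rest points must vanish as $\nu\to0$. The rest point need only be measurable, and the meeting range $\ell$ can be arbitrarily large.

**Weak homophily sorts whole groups.** Consider $n\ge2$ equal groups. With probability $\eta$ a partner is drawn from one's own group, and otherwise from the whole population. Thus $Mf=\eta f+(1-\eta)\langle f\rangle$. In this setting we can follow the global dynamics.

**Theorem 3.** *Let $\epsilon=0$ and $0<\eta\le z_0(1-z_0)/3$. If the initial group frequencies are distinct and lie in $(0,1)$, the solution of Eq. (1) converges. In the limit, all groups except at most one consist of a single type, and*

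$$z_0-2\eta\le\langle z\rangle\le z_0 .$$

For small $\eta$ and many groups, a census of the whole population would thus agree with the well-mixed prediction, although almost no group contains both types.

**Segregation does not shelter reciprocators.** One might expect reciprocators to gain by living apart from free riders. Let $[f]_T$ denote the average of $\langle f\rangle$ over the times $0\le t\le T$.

**Theorem 4.** *Let $\epsilon=0$. On any network, every solution of Eq. (1) with $\sup z(\cdot,0)<1$ satisfies*

$$[z(1-u)]_T\ge(1-z_0)\,[z]_T-O(T^{-1/2}).$$

*If the network is assortative, then also*

$$\limsup_{T\to\infty}\,[z]_T\le z_0,\qquad \limsup_{T\to\infty}\,[zu(2-u)]_T\le z_0^2(2-z_0).$$

The first inequality says that, in the long run, reciprocators meet free riders at least as often as they do at P. The other two say that no assortative network sustains more reciprocators, or more help, than P does.

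**The memory needed to stay mixed.** We now vary the rule of gratitude, taking $\epsilon=0$. A *rule of memory $k$* is a nonempty proper subset $\mathcal A\subset\{C,D\}^k$. A player is *indebted* if the last $k$ actions they received form a sequence in $\mathcal A$. Reciprocators help anyone when indebted, and otherwise help only the good. Only indebted donors are assessed. Model II is the case $k=1$, $\mathcal A=\{C\}$.

We call a well-mixed rest point $z\in(0,1)$ *segregation-proof* if there is no assortative network on which the corresponding uniform state is unstable. At such a rest point, let $N$ be the number of favours that a reciprocator received in the last $k$ rounds. Define the *surplus*

$$S=\mathbb E[N\mid\text{indebted}]-\mathbb E[N].$$

Let $\mu_*=1.793\ldots$ be the positive root of $e^\mu=1+\mu+\mu^2$, and put

$$k_*=\Big(1+\frac1{\mu_*}\Big)\Big(\frac bc-1\Big)=1.557\ldots\Big(\frac bc-1\Big).$$

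**Theorem 5.** *Let $\epsilon=0$.*

*(a) An interior rest point is segregation-proof if and only if $S\ge1$. It is then locally asymptotically stable on every finite network whose eigenvalues are all positive.*

*(b) No rule of memory $k<k_*$ has a segregation-proof rest point.*

*(c) If $k\ge k_*+1$, the rule "indebted when $N\ge2$" has a unique interior rest point. It attracts all interior well-mixed orbits and is segregation-proof.*

*(d) Fix $\theta\in(0,1)$. For all large $k$, the conclusions of (c) hold for the rule "indebted when $N\ge\theta k$", and its rest point tends to $\theta$.*

Part (a) requires that those who pay it forward have received, on average, at least one favour more than usual. Model II has $S=1-z_0$ and always fails this test. For $b/c=5$, the least sufficient memory is seven or eight rounds. By part (d), longer memory can also make free riders as rare as desired.

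## Discussion

In a well-mixed population, gratitude stabilizes diversity because it makes free riding profitable when reciprocators are common. This feedback passes through two meetings, whereas the reward for a good image passes through one. Each meeting multiplies a spatial difference by $\lambda$, so under weak structure the stabilizing feedback is much the weaker of the two. The outcome resembles Schelling's segregation (14), although nobody moves or has a preference over neighbours.

A matrix game with a stable mixed equilibrium $z^*$ behaves differently. There $F$ is a positive multiple of $z^*-u$, so every mode with $\lambda>0$ decays (compare (10)). The well-mixed phase portrait alone therefore does not reveal whether coexistence survives population structure.

Theorem 2 has an analogue in reaction–diffusion–ODE systems, where pointwise autocatalysis destabilizes all regular patterns through the continuous spectrum (15). Our model has no such term. Without mutation, its linearization on the mixed region is compact and in general not self-adjoint, so a different argument is needed.

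The results have limits. Local imitation matters: migration along the network at rate $\tau$ subtracts $\tau(1-\lambda)$ from Eq. (3), so the instability survives weak migration but not strong migration. We have not proved convergence on the torus, nor Theorem 2 for kernels outside (4). Theorem 5 concerns small spatial perturbations of two strategies without errors. It does not address the invasion by pure upstream reciprocators noted in (2).

## Materials and Methods

**Payoffs and linearization.** Put $\kappa=1-2\epsilon$. Whenever Z is assessed, it intends to help, and Y never does. Their stationary probabilities of being good are therefore $1-\epsilon$ and $\epsilon$. The only exception occurs when $\epsilon=0$ and $u(x)=0$, and then images at $x$ affect no payoff.

At a given site, let $a$ be the probability that a partner is bad. Let $w$ be the probability that Z is not helped, and $h$ the probability that one's donor is a Z who was not helped. Donors intend to help Z with probability $u-\epsilon h$, and Y with probability $u-(1-\epsilon)h$. Since partners are drawn afresh, Z intends to refuse with probability $wa$. Hence

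$$a=\epsilon+\kappa M(1-z),\quad h=M(zw),\quad w=a+\kappa\epsilon h,\quad F=b\kappa^2h-c\kappa(1-wa).\tag{5}$$

The equation for $w$ is a linear contraction, so $F$ is a smooth function of $z\in L^\infty$. Setting $\epsilon=0$ gives Eq. (2).

Write $m_g$ for multiplication by $g$. A perturbation $f$ of $z$ gives $\delta a=-\kappa Mf$, $\delta w=\delta a+\kappa\epsilon\,\delta h$ and $\delta h=M(wf+z\,\delta w)$. The derivative of $F$ is therefore

$$L=\kappa^2\Big[m_{b+c\epsilon a}(I-\kappa\epsilon Mm_z)^{-1}M(m_w-\kappa m_zM)-c\,m_{a+w}M\Big].\tag{6}$$

Because $w\ge a\ge0$,

$$\beta:=(b+c\epsilon a)w-c(a+w)\ge(b-2c)\,a.\tag{7}$$

**Proof of Theorem 1.** At a uniform interior rest point, Eq. (6) gives the growth rate

$$z(1-z)\kappa^2\lambda\left[\frac{(b+c\epsilon a)(w-\kappa z\lambda)}{1-\kappa\epsilon z\lambda}-c(a+w)\right].$$

At $\lambda=0$ the bracket equals $\beta>0$. For $\epsilon=0$ we have $a=w=1-z_0$ and $(b-2c)(1-z_0)=cz_0$, which gives Eq. (3). ∎

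**An eigenvalue lemma.** The following statement is of Keldysh type, and its proof uses the classical method of perturbation determinants (16). Keldysh's theorem assumes injectivity, which we cannot guarantee at an arbitrary rest point. We use a growth condition instead.

**Lemma.** *Let $H\ge0$ be a trace-class operator. Suppose that $\log\det(I+tH)\ge C_0t^\rho$ for all large $t$, where $C_0>0$ and $1/2<\rho<1$. Let $B$ be the sum of a compact operator and a bounded self-adjoint operator that is at least $\beta_0I$, with $\beta_0>0$. Then $BH$ has an eigenvalue with positive real part.*

*Proof.* Choose $\alpha\in(1/2,\rho)$ and put $\Theta=\pi/(2\alpha)\in(\pi/2,\pi)$. Choose $\vartheta>0$ with $\Theta+\vartheta<\pi$. Approximating the compact part, write $B=B_0+K$, where $K$ has finite rank, $\operatorname{Re}B_0\ge\beta_0/2$, and the numerical range of $B_0$ lies in $|\arg|\le\vartheta$.

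Put $G=H^{1/2}$, $A=GBG$ and $A_0=GB_0G$. The operators $A$ and $BH$ have the same nonzero eigenvalues $\sigma_j$.

On the sector $|\arg t|\le\Theta$, the operator $I+tA_0$ is invertible. For $v=(I+tA_0)^{-1}Gf$,

$$\|v\|^2+t\,(B_0Gv,Gv)=(f,Gv).$$

The left side has modulus at least $\tfrac12\beta_0\sin(\Theta+\vartheta)|t|\,\|Gv\|^2$. Thus $tG(I+tA_0)^{-1}G$ is uniformly bounded on the sector. Since $K$ has finite rank,

$$g(t):=\frac{\det(I+tA)}{\det(I+tA_0)}=\det\big(I+K\,tG(I+tA_0)^{-1}G\big)$$

is bounded and analytic there, with $g(0)=1$. In the variable $\zeta=t^\alpha$, it is bounded and analytic in the right half-plane.

Suppose that all $\sigma_j$ have nonpositive real part. Then the zeros $\zeta_j=(-1/\sigma_j)^\alpha$ lie in $|\arg\zeta|\le\alpha\pi/2$. The Blaschke condition $\sum\operatorname{Re}\zeta_j/(1+|\zeta_j|^2)<\infty$ gives $\sum|\sigma_j|^\alpha<\infty$. Using $\det(I+tA)=\prod(1+t\sigma_j)$ and $\log(1+x)\le x^\alpha/\alpha$, we obtain

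$$\log|\det(I+tA)|\le C_1t^\alpha\qquad(t>0).$$

On the other hand, $|\det(I+iX)|\ge1$ for self-adjoint trace-class $X$. Factoring out the real part gives

$$|\det(I+tA_0)|\ge\det(I+t\operatorname{Re}A_0)\ge\det(I+t\beta_0H/2).$$

Since $\rho>\alpha$, the function $g$ decays faster than every exponential along the positive $\zeta$-axis.

Fix $q>0$ and apply the Phragmén–Lindelöf principle to $ge^{q\zeta}$, first in the two quadrants and then in the half-plane. This gives $|g|\le e^{-q\operatorname{Re}\zeta}\sup|g|$. Letting $q\to\infty$ yields $g\equiv0$, contradicting $g(0)=1$. ∎

**Proof of Theorem 2.**

*Step 1: factorization.* Since $p>d$, the operator $R=M^{1/2}$ is Hilbert–Schmidt and maps $L^2$ into $L^\infty$. Define $\|f\|_*=\sum_\omega|\hat f(\omega)|\lambda_\omega^{-1/2}$. By Cauchy–Schwarz and $\sum\lambda_\omega<\infty$, the operator $M$ is compact from $L^2$ into the space with this norm.

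For $\|f\|_*<\infty$, define $T_f$ on the Fourier basis by

$$T_fe_\omega=\sum_{\omega'}\hat f(\omega')\Big(\frac{\lambda_\omega}{\lambda_{\omega+\omega'}}\Big)^{1/2}e_{\omega+\omega'}.$$

The inequality $\lambda_\omega/\lambda_{\omega+\omega'}\le2^{p/2}/\lambda_{\omega'}$ shows that the sum over $\omega'$ converges in operator norm, with $\|T_f\|\le2^{p/4}\|f\|_*$. For fixed $\omega'$, the ratio tends to $1$ as $|\omega|\to\infty$. Hence $T_f-m_f$ is compact. Moreover $m_fR=RT_f$, and $Rm_f=T_f^*R$ for real $f$.

By Eq. (5), $a$ and $w$ have finite $*$-norm. With $C=Rm_zR$, Eq. (6) becomes

$$L=\kappa^2RBR,\qquad B=T_{b+c\epsilon a}(I-\kappa\epsilon C)^{-1}(T_w^*-\kappa C)-cT_{a+w}.\tag{8}$$

Here $C$ is compact with $\|C\|\le1$, so $B-m_\beta$ is compact.

*Step 2: a limiting operator.* Suppose that the theorem fails for some $\delta$. Then there are rest points $z_n$, with mutation rates $\nu_n\le1/n$, such that $D_n=z_n(1-z_n)$ has mean at least $\delta$ and no eigenvalue has real part at least $1/n$.

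Pass to a subsequence along which $z_n$, $D_n$ and $z_nw_n$ converge weak-$*$ in $L^\infty$. Call the first two limits $z$ and $D$. Then $\langle D\rangle\ge\delta$ and $\langle1-z\rangle\ge\delta$. By Step 1, $a_n$ and $w_n$ converge in $*$-norm to limits satisfying

$$w\ge a=\epsilon+\kappa M(1-z).$$

The kernel is strictly positive, so $\min a>0$.

Because $R$ is Hilbert–Schmidt, $Rm_{z_n}R\to Rm_zR$ and $Rm_{D_n}R\to H:=Rm_DR$ in trace norm. Thus $B_n$ converges in norm to an operator $B$ of the form (8). By Eq. (7), $B$ satisfies the hypothesis of the Lemma.

To check the hypothesis on $H$, let $X=m_{\sqrt D}$, and take an orthonormal eigenbasis $(f_j)$ of $XMX$. Since $\|Xf_j\|\le1$, Jensen's inequality gives

$$\log\big(1+t(MXf_j,Xf_j)\big)\ge\big(\log(I+tM)Xf_j,Xf_j\big).$$

Summing over $j$ gives, for large $t$,

$$\log\det(I+tH)=\log\det(I+tXMX)\ge\langle D\rangle\sum_\omega\log(1+t\lambda_\omega)\ge C_0t^{d/p}.$$

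As $1/2<d/p<1$, the Lemma gives an eigenvalue $\sigma_*$ of $\kappa^2BH$ with positive real part.

*Step 3: return to the rest points.* On the set where $0<z_n<1$, use the coordinate $\xi=\log(z/(1-z))$. The dynamics read $\dot\xi=F-2\nu_n\sinh\xi$. Their linearization is $L_nm_{D_n}-m_{\Gamma_n}$, where $\Gamma_n=2\nu_n\cosh\xi_n$. If $\nu_n>0$, then $\xi_n$ is bounded on all of $\Omega$. If $\nu_n=0$, we set $\Gamma_n=0$ everywhere.

We have $\Gamma_n\ge0$ and $D_n\Gamma_n\le\nu_n$. For $\operatorname{Re}\sigma>0$, it follows that

$$\left|\frac{D_n}{\sigma+\Gamma_n}-\frac{D_n}{\sigma}\right|\le\frac{\nu_n}{|\sigma|^2}.$$

Consequently, locally uniformly in the right half-plane,

$$\det\big(I-\kappa^2B_nR\,m_{D_n/(\sigma+\Gamma_n)}R\big)\longrightarrow\det(I-\kappa^2BH/\sigma).$$

The limit vanishes at $\sigma_*$ and is not identically zero. By Hurwitz's theorem, the left side has zeros $\sigma_n\to\sigma_*$.

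Let $v\neq0$ be a null vector of the operator on the left at $\sigma_n$, and put $f=Rv/(\sigma_n+\Gamma_n)$. Then $f$ is bounded, $D_nf\ne0$, and $L_n(D_nf)-\Gamma_nf=\sigma_nf$. So $\sigma_n$ is an eigenvalue at $z_n$. For large $n$, this contradicts the choice of $z_n$. ∎

**Proof of Theorem 4.** Let $V=\langle-\log(1-z)\rangle\ge0$. By Eq. (2) and the symmetry of $M$,

$$\dot V=\langle zF\rangle=b\langle zu(1-u)\rangle-c\langle zu(2-u)\rangle=(b-c)\langle zu(z_0-u)\rangle.$$

Integration gives $[zu^2]_T\le z_0[zu]_T+O(1/T)$. By Cauchy–Schwarz, $[zu]_T^2\le[z]_T[zu^2]_T$. Therefore

$$[zu]_T\le z_0[z]_T+O(T^{-1/2}),\tag{9}$$

which is the first claim.

On an assortative network, $\langle zu\rangle\ge\langle z\rangle^2$, so $[zu]_T\ge[z]_T^2$. With Eq. (9), this gives $\limsup[z]_T\le z_0$. Finally, multiply the tangent inequality

$$u(2-u)\le z_0(2-z_0)+2(1-z_0)(u-z_0)$$

by $z$, average, and use Eq. (9). ∎

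**Proof of Theorem 3.** Put $s=(1-\eta)\langle z\rangle$, so that $u_i=s+\eta z_i$. Equation (2) gives

$$F_i=u_i\,(b-2c-b\tilde u_i+cu_i),\tag{10}$$

where $\tilde u_i=M(zu)_i/u_i$ is a weighted mean of the $u_j$. Since every $u_j$ lies in $[s,s+\eta]$,

$$z_0-2\eta-s\ \le\ \frac{F_i}{(b-c)u_i}\ \le\ s_1-s,\qquad s_1:=z_0+\eta(1-z_0).\tag{11}$$

While $s$ exceeds $s_1$ by a fixed margin, all logits $\xi_i$ fall at a rate bounded away from zero. Hence $\limsup s\le s_1$.

Subtracting Eq. (2) for two groups gives

$$\dot\xi_i-\dot\xi_j=(b-c)\,\eta\,(z_i-z_j)\big[z_0(1-s)-\eta(z_i+z_j)\big].$$

The order of the groups is thus preserved, and we label them so that $z_1>\dots>z_n$. Since $\eta\le1/12$,

$$z_0(1-s_1)=z_0(1-z_0)(1-\eta)\ge\tfrac{11}{4}\eta>2\eta.$$

So the bracket is eventually bounded below by a positive constant.

For $i<j$, put $\Delta=\xi_i-\xi_j>0$. Then $z_i-z_j=z_j(1-z_i)(e^\Delta-1)$. For some $C_2>0$ and all large $t$,

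$$\frac{d}{dt}\log(1-e^{-\Delta})=\frac{\dot\Delta}{e^\Delta-1}\ge C_2\,z_j(1-z_i).$$

The logarithm is negative, so $z_j(1-z_i)$ is integrable in time. Its derivative is bounded, so it tends to zero. The orbit therefore approaches the arc of states $(1,\dots,1,y,0,\dots,0)$ with $y\in[0,1]$. This arc is parametrized by $\langle z\rangle$.

On each segment of the arc, the payoff difference in the variable group is quadratic in $y$, with leading coefficient $-(b-c)(\eta+(1-\eta)/n)^2\ne0$. Thus $d\langle z\rangle/dt$ vanishes at only finitely many points of the arc.

If $\langle z\rangle$ did not converge, it would cross every level in some interval infinitely often in both directions. Choose a level at whose arc point $d\langle z\rangle/dt\neq0$. Late crossings occur near that point and so all have the same direction, a contradiction. Hence the orbit converges.

Theorem 4 gives $\langle z\rangle\le z_0$ in the limit. Since $\tilde u_1\le u_1\le z_1$, Eq. (10) gives $F_1>0$ whenever $z_1<z_0$, so the limit is not zero. If it had $\langle z\rangle<z_0-2\eta$, Eq. (11) would make every limiting $F_i$ positive. Every $z_i$ would then tend to $1$, which is impossible. ∎

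**Proof of Theorem 5.** Near a uniform interior state we have $0<u<1$. Reciprocators are always good and are helped independently in each round with probability $u$. A free rider is treated in the same way until first indebted. This happens almost surely, and the free rider is bad from then on.

Let $\psi(u)$ be the probability that $k$ independent trials with success probability $u$ form a sequence in $\mathcal A$, and put $\varphi=1-\psi$. Then

$$F=b\,M\big(z\varphi(u)\big)-c\big[1-\varphi(u)(1-u)\big].$$

Put $r=b/c$ and $Q(z)=\psi(z)/(z\varphi(z))$. At uniform states, $F=cz\varphi\,(r-1-Q)$. Interior rest points therefore solve $Q(z)=r-1$.

*Part (a).* Differentiating the binomial weights gives $S=z(1-z)\psi'/\psi$. On an eigenfunction of $M$, the derivative of $F$ is

$$\lambda\big[(b-c)\varphi-c(1-z)\psi'-bz\psi'\lambda\big].$$

Using $\psi=(r-1)z\varphi$, the growth rate becomes

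$$\sigma(\lambda)=(b-c)\,z\varphi\,\lambda\,\big[(1-S)(1-z)-rSz\lambda\big].$$

If $S\ge1$, this is negative for every $\lambda>0$. If $S<1$, it is positive for small $\lambda>0$, and the group model with $\eta=\lambda$ has this eigenvalue.

*Part (b).* Put $\gamma=\mu_*/(1+\mu_*)$, so that $k_*=(r-1)/\gamma$. From $1.79<\mu_*<1.80$ we have $0.641<\gamma<0.643$.

Suppose that $S\ge1$, and put $\mu=kz$. Then $\mathbb E[(N-\mu-1)1_{\mathcal A}]\ge0$, or equivalently $\mathbb E[(\mu+1-N)1_{\mathcal A^c}]\ge1$. For every real $m$, it follows that

$$1\le(\mu+1-m)\varphi+\mathbb E(m-N)_+\le(\mu+1-m)\varphi+E_m(\mu).$$

Here $E_m(\mu)=\mathbb E(m-\Pi)_+$, where $\Pi$ is Poisson with mean $\mu$. The last step uses the standard fact that a binomial variable is below the Poisson variable of the same mean in convex order.

For each $\mu>0$, we will find $m<\mu+1$ such that

$$(1+\gamma\mu)\big(1-E_m(\mu)\big)\ge\mu+1-m.\tag{12}$$

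This gives $\varphi\ge1/(1+\gamma\mu)$. Hence $r-1=Q\le\gamma\mu/z=\gamma k$, as required.

1. For $\mu\le\mu_*$, take $m=1$. Equation (12) reads $\gamma\ge(1-e^{-\mu})^{-1}-\mu^{-1}$. The right side has derivative $\mu^{-2}-(2\sinh(\mu/2))^{-2}>0$ and equals $\gamma$ at $\mu_*$.

2. For $\mu_*\le\mu\le5$, take $m=2$. The difference of the two sides is
$$2-(1-\gamma)\mu-(1+\gamma\mu)(2+\mu)e^{-\mu}.$$
Its second derivative is $-e^{-\mu}[\gamma(\mu^2-2\mu-2)+\mu]$, which is negative for $\mu\ge1.79$. The difference vanishes at $\mu_*$ and equals $(1+5\gamma)(1-7e^{-5})-4>0$ at $5$. Concavity gives Eq. (12).

3. For $5\le\mu\le6$, take $m=3$. Then $E_3(\mu)\le E_3(5)=25.5e^{-5}<0.172$. The left side of Eq. (12) is at least $0.828+0.53\mu\ge\mu-2$.

4. For $\mu\ge6$, take $m=\mu/2$. Since $x_+\le e^{x-1}$, we have $E_m(\mu)\le\exp(-1-(1/2-1/e)\mu)<0.172$. The left side is at least $0.828+0.53\mu\ge1+\mu/2$.

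*Part (c).* For any threshold rule $N\ge m$ with $2\le m\le k$,

$$z(1-z)(\log Q)'=\mathbb E[N\mid N\ge m]-\mathbb E[N\mid N<m]-(1-z)>0.$$

Also $Q(0+)=0$ and $Q(1-)=\infty$. The interior rest point is therefore unique and attracts all interior well-mixed orbits.

For $m=2$, we have $\varphi=(1-z)^{k-1}(1+(k-1)z)$ and $\psi'=k(k-1)z(1-z)^{k-2}$. With $v=z/(1-z)$, the condition $S\ge1$ becomes $(1+v)^{k+1}\le1+(k+1)v+k^2v^2$, that is,

$$k^{-2}\sum_{j\ge2}\binom{k+1}{j}v^{j-2}\le1.\tag{13}$$

The left side increases without bound in $v$. At $v=\mu_*/k$ it equals $\sum_{j\ge2}c_jp_j$, where

$$p_j=\frac{\mu_*^{\,j-2}}{j!},\qquad c_j=\frac{j!}{k^j}\binom{k+1}{j}.$$

The $p_j$ sum to one, with $p_2=1/2$, $p_3>0.29$, $p_4>0.133$ and $\sum_{j\ge5}p_j>0.065$. For $k\ge2$ we have $c_2=1+1/k$, $c_3=1-1/k^2$ and $c_4\le1-2/k$. For $j\ge5$ we have $c_j\le(1-2/k)(1-3/k)$. Thus

$$\sum_{j\geq2} c_jp_j-1\le\frac{0.5}{k}-\frac{0.29}{k^2}-\frac{0.266}{k}-0.065\Big(\frac5k-\frac6{k^2}\Big)=-\frac{0.091}{k}+\frac{0.1}{k^2}<0.$$

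So Eq. (13) holds exactly on an interval $(0,v_k]$ with $v_k>\mu_*/k$. At $v_k$ we have $S=1$, and hence

$$Q=\frac{(1-z)\psi'}{\varphi}=\frac{k(k-1)v_k}{1+kv_k}>\gamma(k-1).$$

If $k\ge k_*+1$, this exceeds $r-1$. Since $Q$ is increasing, the rest point lies in the interval where $S\ge1$.

*Part (d).* Uniqueness and attraction were shown in (c). By the law of large numbers, as $k\to\infty$ we have $Q(z)\to0$ for $z<\theta$ and $Q(z)\to\infty$ for $z>\theta$. The rest point therefore tends to $\theta$, and there

$$\psi\to\frac{(r-1)\theta}{1+(r-1)\theta}\in(0,1).$$

The standardized variable $(N-kz)/\sqrt{kz(1-z)}$ has second moment one and converges in law to a standard normal variable. Hence $S/\sqrt{kz(1-z)}$ tends to the mean of a standard normal variable conditioned on an upper tail of probability $\lim\psi$. This mean is positive, so $S\to\infty$, and (a) applies. ∎
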